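# Regression Models with Infinitely Many Parameters: Consistency without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y_i=\langle x_i,\theta\rangle+\varepsilon_i$, where $\theta$ and the fixed design points $x_i$ lie in a Hilbert space and the errors are i.i.d. For errors with finite variance and finite Fisher information, Li proved that a bounded linear functional $T$ is consistently estimable exactly when $\sum\langle x_i,\theta\rangle^2=\infty$ for all $\theta$ with $T(\theta)\ne0$. He asked how far the moment condition can be relaxed. We show that, for every error law and every design, a strongly consistent estimator exists if these series still diverge after the $i$th term is divided by $1+E\min(\varepsilon^2,\|x_i\|^2)$. For each error law, no smaller regular weight will do. Consequently Li's characterization needs no moments when the design is bounded, whereas for every law of infinite variance it fails for some design of arbitrarily slow growth. We also prove that, for nondegenerate errors, pairwise consistency implies consistency for all designs if and only if the variance and the Fisher information are both finite. Unknown error laws and nonparametric regression are discussed.

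*AMS Subject Classification:* Primary 62G05; Secondary 62J05, 62G35.

*Keywords and Phrases:* Characteristic function, Fisher information, heavy tails, Hilbert space, pairwise consistency, strong consistency, truncated variance.

## 1. Introduction.

Before estimators are compared, one should know whether the experiment allows consistent estimation at all. In regression with fixed regressors this depends on the design and on the error law. With finitely many parameters and errors of finite variance, Drygas (1976) and Wu (1980) found the linear combinations that least squares estimates consistently. Li (1982, 1984) considered all estimators in the model

$$(1.1)\qquad y_i=\langle x_i,\theta\rangle+\varepsilon_i,\qquad i=1,2,\dots,$$

with $x_i,\theta\in\ell^2$. He called a bounded linear functional $T$ a *c.e.b.l. functional* (consistently estimable bounded linear functional) for $\Theta$ if some $\hat T_n(y_1,\dots,y_n)$ converges to $T(\theta)$ in probability for all $\theta\in\Theta$. His Theorem 2.1 (we use the numbering of the 1982 report) assumes finite variance and finite Fisher information. It states that $T$ is c.e.b.l. if and only if it is so for every pair $\{0,\theta\}$, and if and only if

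$$(1.2)\qquad \sum_{i=1}^\infty\langle x_i,\theta\rangle^2=\infty\quad\text{whenever }T(\theta)\neq0 .$$

The estimators in his proof are linear, and his Section 3 leaves open how much of the second moment condition is needed. That question is the subject of this paper.

In fixed dimension, M-estimators can be consistent without moments; see Zhao, Rao and Chen (1993). In growing dimension, d'Orsi, Novikov and Steurer (2021) dispense with moments when the column space of the design is well spread, and they and Chen and d'Orsi (2022) show that some such assumption is needed in their setting. Mollenhauer, Mücke, Meunier and Gretton (2025) and Tajdini, Lee, Scarlett and Jamieson (2026) obtain optimal regression rates under heavy tails, but retain a moment condition. For linear functionals in general linear models, the optimal risk is known up to constants for normal errors (Donoho 1994) and for log-concave errors (Foucart and Paouris 2023). We know of no earlier result for (1.1) that allows both an arbitrary design and an arbitrary error law.

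Section 2 contains the main results. The quantity that takes the place of the variance of the $i$th error is its second moment truncated at $\|x_i\|$. Theorem 2.1 shows that (1.2), weighted accordingly, is sufficient for every error law, and that the weight is the best possible. Theorem 2.2 extends Li's equivalences, and adds almost sure convergence and the order of the minimax risk. Theorem 2.3 determines the error laws for which pairwise consistency always implies consistency. Pairwise singularity was already known to be insufficient for general sets of signals; see Li's Example 1 and Lev, Peled and Peres (2015). Here the failure occurs within the linear model.

Section 3 gives examples and treats unknown error laws. Section 4 concerns nonparametric regression. The facts we need about translates of a distribution are proved in the Appendix.

## 2. Main results.

In (1.1), let $x_i$ and $\theta$ belong to a real separable Hilbert space $\mathcal H$. Write $T(\theta)=\langle\nu,\theta\rangle$ and $B(M)=\{\theta:\|\theta\|\le M\}$. We assume that $\Theta$ contains $B(M)$ for some $M>0$. Li's assumption on $\Theta$ reduces to this one on projecting the $x_i$ onto the closed span of $\Theta$.

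The errors are independent copies of a variable $\varepsilon$ with an arbitrary law $F$. In this section estimators may depend on $F$. The Fisher information is $I=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I=\infty$ otherwise. The letter $C$ denotes absolute constants, and $\mathrm i=\sqrt{-1}$. Put

$$V(r)=E\min(\varepsilon^2,r^2).$$

Then $V$ is nondecreasing, while $V(r)/r^2$ is nonincreasing and tends to $0$. For $w:[0,\infty)\to[1,\infty)$, let $D(w)$ denote the condition

$$(2.1)\qquad \sum_{i=1}^\infty\frac{\langle x_i,\theta\rangle^2}{w(\|x_i\|)}=\infty\quad\text{whenever }T(\theta)\ne0 .$$

Thus (1.2) is $D(1)$. Also let

$$\omega_n(w)=\max\Big\{T(\theta):\ \|\theta\|^2+\sum_{i\le n}\frac{\langle x_i,\theta\rangle^2}{w(\|x_i\|)}\le1\Big\}.$$

We call $w$ *regular* if it is nondecreasing and, for some $A<\infty$ and $p\in(0,2]$,

$$(2.2)\qquad w(\lambda r)\le A\lambda^{2-p}w(r)\qquad(\lambda,r\ge1).$$

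A sequence $\hat T_n(y_1,\dots,y_n)$ will be called *strongly consistent* if $\hat T_n\to T(\theta)$ almost surely for every $\theta\in\mathcal H$ and, in addition, $\sup_{B(M)}E|\hat T_n-T(\theta)|^q\to0$ for all finite $M$ and $q\ge1$.

**Theorem 2.1.** *Let $F$ be any error law.*

*(a) For every design and every $T$, condition $D(1+V)$ implies that $T$ has a strongly consistent sequence of estimators.*

*(b) Let $w$ be regular and $\limsup_{r\to\infty}V(r)/w(r)=\infty$. Then there are a design in $\ell^2$ and a functional $T$ such that $D(w)$ holds, but $T$ is not c.e.b.l. even for $B(1)$. The norms $\|x_i\|$ can be kept below any prescribed unbounded positive sequence.*

*Hence, for regular $w$, condition $D(w)$ guarantees consistent estimability for all designs if and only if $V=O(w)$.*

Since $r^2P(|\varepsilon|>r)\le V(r)=\int_0^r2tP(|\varepsilon|>t)\,dt$, the theorem takes the following form for power weights.

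**Corollary 2.1.** *Let $0<p\le2$. The condition*

$$\sum_i\frac{\langle x_i,\theta\rangle^2}{(1+\|x_i\|)^{2-p}}=\infty\quad\text{whenever }T(\theta)\neq0$$

*guarantees consistent estimability for all designs if and only if $P(|\varepsilon|>t)=O(t^{-p})$ in the case $p<2$, and if and only if $E\varepsilon^2<\infty$ in the case $p=2$.*

**Theorem 2.2.** *Suppose that $I<\infty$ and $\sup_iV(\|x_i\|)<\infty$. (The latter means that the variance is finite or the design is bounded.) Then the following are equivalent.*

*(i) $T$ is c.e.b.l. for $\Theta$.*

*(ii) $T$ is c.e.b.l. for $\{0,\theta\}$, for each $\theta\in\Theta$.*

*(iii) Condition (1.2) holds.*

*(iv) $\omega_n(1)\to0$.*

*(v) $T$ has a strongly consistent sequence of estimators.*

*Moreover, the minimax mean squared error over $B(M)$ from $n$ observations lies between two positive multiples of $\omega_n(1)^2$. The factors depend only on $F$, $M$ and $\sup_iV(\|x_i\|)$.*

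**Theorem 2.3.** *Suppose that $F$ is not a point mass. Then (ii) implies (i) for all designs, parameter sets and functionals if and only if $E\varepsilon^2<\infty$ and $I<\infty$.*

We begin with the construction of estimators. The first lemma is a weighted form of the deterministic part of Li's theorem. It is an instance of the duality between linear estimation and the modulus of continuity (Donoho 1994).

**Lemma 2.1.** *We have*

$$\omega_n(w)^2=\min_{a\in\mathbb R^n}\Big\{\Big\|\nu-\sum_{i\le n}a_ix_i\Big\|^2+\sum_{i\le n}a_i^2\,w(\|x_i\|)\Big\},$$

*and $\omega_n(w)\to0$ if and only if $D(w)$ holds.*

*Proof.* Let $\sigma_i^2=w(\|x_i\|)$, and let $e_i$ be the coordinate vectors. The minimum is the squared distance in $\mathcal H\oplus\mathbb R^n$ from $(\nu,0)$ to the span of the vectors $(x_i,-\sigma_ie_i)$. The orthogonal complement of this span consists of the $(\theta,z)$ with $z_i=\langle x_i,\theta\rangle/\sigma_i$, which gives the identity.

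The limit of $\omega_n(w)$ is the distance from $(\nu,0)$ to the closed span of all these vectors in $\mathcal H\oplus\ell^2$. It is zero exactly when $\langle\nu,\theta\rangle=0$ for every $\theta$ with $(\langle x_i,\theta\rangle/\sigma_i)_i\in\ell^2$. □

It therefore suffices to imitate linear estimators, and the next result does so. The difficulty is that simply truncating the observations produces a bias that can be much larger than the standard deviation.

**Proposition 2.1.** *Let $M>0$ and $a_1,\dots,a_n\in\mathbb R$. Let $\rho_i>0$ satisfy $\rho_i\ge M\|x_i\|$ and $V(\rho_i)\le\rho_i^2/4$. There is a statistic $\hat L(y_1,\dots,y_n)$ such that*

$$\sup_{\theta\in B(M)}E\Big(\hat L-\sum_{i\le n}a_i\langle x_i,\theta\rangle\Big)^2\le C\sum_{i\le n}a_i^2V(\rho_i).$$

The construction uses several known devices. We pass to the bounded variables $e^{\mathrm iy_i/\rho_i}$, as in the characteristic function method of Chambers and Heathcote (1981). A kernel makes their means linear again, as in Shalev-Shwartz, Shamir and Sridharan (2011). We predict these means by the least mean squares recursion; for its energy inequality (2.4), see Hassibi, Sayed and Kailath (1996). Finally we make a one-step correction (Bickel 1975) with predictable initial values (van der Laan and Lendle 2014).

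What has to be proved is that the cubic remainder of this correction is small for every design. This rests on the next lemma, in which the essential point is that $4/5<1$.

**Lemma 2.2.** *Let $\vartheta,u_1,\dots,u_n\in B(1)$, $|\psi|\le1/2$, $1/2\le\lambda\le1$, and $t_i=\langle u_i,\vartheta\rangle+\psi$. Let $N\ge1$, and let $Z_i$ be independent complex random variables with*

$$|Z_i|\le2,\qquad\sum_i E|Z_i-EZ_i|^2\le16N,\qquad\sum_i|EZ_i-\lambda e^{\mathrm it_i}|^2\le4 .$$

*With $h=N^{-2/5}$, define recursively*

$$(2.3)\qquad \hat Z_i=h\sum_{j<i}e^{\langle u_i,u_j\rangle-1}(Z_j-\hat Z_j),\qquad \hat t_i=\operatorname{Arg}\hat Z_i\in(-\pi,\pi],$$

*where $\operatorname{Arg}0=0$. Then $E\big(\sum_i|\hat t_i-t_i|^3\big)^2\le CN^{4/5}$.*

*Proof.* Work in the complexification of $\bigoplus_{k\ge0}\mathcal H^{\otimes k}$, with the inner product linear in its first argument. Put

$$\Phi_i=e^{-1/2}\bigoplus_k\frac{u_i^{\otimes k}}{\sqrt{k!}},\qquad \Gamma=\lambda e^{\mathrm i\psi+1/2}\bigoplus_k\frac{\mathrm i^k\vartheta^{\otimes k}}{\sqrt{k!}} .$$

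Then $\langle\Phi_i,\Phi_j\rangle=e^{\langle u_i,u_j\rangle-1}$, $\|\Phi_i\|\le1$, $\|\Gamma\|\le e$ and $\langle\Gamma,\Phi_i\rangle=\lambda e^{\mathrm it_i}$.

For an initial state $\Psi_1$ and complex inputs $z_i$, consider the linear recursion

$$o_i=\langle\Psi_i,\Phi_i\rangle,\qquad\Psi_{i+1}=\Psi_i+h(z_i-o_i)\Phi_i .$$

Since $h\|\Phi_i\|^2\le1$, expanding the square gives $\|\Psi_{i+1}\|^2\le\|\Psi_i\|^2+h(|z_i|^2-|o_i|^2)$. Hence

$$(2.4)\qquad\sum_i|o_i|^2\le\|\Psi_1\|^2/h+\sum_i|z_i|^2 .$$

For $\Psi_1=-\Gamma$ and $z_i=Z_i-\lambda e^{\mathrm it_i}$, induction shows that $o_i=\hat Z_i-\lambda e^{\mathrm it_i}$. Let $\xi_j=Z_j-EZ_j$, and let $A_i$ be the self-adjoint operator $\Psi\mapsto\Psi-h\langle\Psi,\Phi_i\rangle\Phi_i$. By linearity,

$$\hat Z_i-\lambda e^{\mathrm it_i}=\beta_i+X_i,\qquad X_i=\sum_{j<i}\kappa_{ij}\xi_j,\qquad\kappa_{ij}=h\langle A_{i-1}\cdots A_{j+1}\Phi_j,\Phi_i\rangle\in\mathbb R .$$

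Here $\beta_i$ is the output for the initial state $-\Gamma$ and the inputs $EZ_i-\lambda e^{\mathrm it_i}$. Three applications of (2.4) give

$$(2.5)\qquad\sum_i|\beta_i|^2\le e^2/h+4,\qquad\sum_{i>j}\kappa_{ij}^2\le h,\qquad\sum_{j<i}\kappa_{ij}^2\le h .$$

For the second inequality, start from $h\Phi_j$ and run through $\Phi_{j+1},\Phi_{j+2},\dots$ with zero inputs. For the third, start from $h\Phi_i$, run through $\Phi_{i-1},\Phi_{i-2},\dots$ with zero inputs, and use self-adjointness.

Let $m_i=E|X_i|^2$. We have $|\xi_j|\le4$ and $E|\xi_j|^2\le4$. By (2.5), $m_i\le4h$, $\sum m_i\le16hN$, and

$$E|X_i|^4\le3m_i^2+\sum_j\kappa_{ij}^4E|\xi_j|^4\le28h\,m_i .$$

The Cauchy–Schwarz inequality gives $E|X_i|^3\le(28h)^{1/2}m_i$, so

$$E\sum_i|X_i|^3\le Ch^{3/2}N=CN^{2/5}.$$

Hoffmann-Jørgensen's inequality (Ledoux and Talagrand 1991, Theorem 6.20) states that a finite sum $X$ of independent centered random vectors in a Banach space, each of norm at most $b$, satisfies $(E\|X\|^6)^{1/6}\le C(E\|X\|+b)$. Apply it in $\ell^3$ to the vectors $(\kappa_{ij}\xi_j)_i$, whose norms are at most $4$ by (2.5). We obtain

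$$(2.6)\qquad E\Big(\sum_i|X_i|^3\Big)^2\le CN^{4/5}.$$

Finally, for $|t|\le3/2$ and any complex $z$,

$$|\operatorname{Arg}z-t|\le\min\{5,\,10|z-\lambda e^{\mathrm it}|\}.$$

Indeed, the left side never exceeds $\pi+3/2$. If $|z-\lambda e^{\mathrm it}|<1/2$, it is at most $\arcsin(|z-\lambda e^{\mathrm it}|/\lambda)$, since $|t|+\pi/2<\pi$. Therefore $|\hat t_i-t_i|^3\le C(|\beta_i|^2+|X_i|^3)$, and (2.5) and (2.6) complete the proof. □

*Proof of Proposition 2.1.* Discard the indices with $a_i=0$, and put

$$t_i=\langle x_i,\theta\rangle/\rho_i,\qquad v_i=V(\rho_i)/\rho_i^2,\qquad\alpha_i=a_i\rho_i,\qquad\delta^2=\sum_i\alpha_i^2v_i .$$

Then $|t_i|\le1$, and we must estimate $\sum\alpha_it_i$ with mean squared error at most $C\delta^2$. Partition the indices into

$$(2.7)\qquad G_0=\{i:|\alpha_i|>\delta\},\qquad G_l=\{i:2^{-l}\delta<|\alpha_i|\le2^{1-l}\delta\}\quad(l\ge1).$$

The definition of $\delta$ gives $\sum_{G_0}|\alpha_i|v_i\le\delta$ and $\sum_{G_l}v_i\le4^l$. We take $\hat L=\sum\alpha_i\tilde t_i$, with $\tilde t_i$ defined below.

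For $i\in G_0$, let $\tilde t_i$ be the point of $[-2,2]$ nearest to $y_i/\rho_i$, minus the constant $c_i=E[\varepsilon1\{|\varepsilon|\le\rho_i\}]/\rho_i$. The quantity $\tilde t_i+c_i-t_i$ equals $\varepsilon_i/\rho_i$ when $|\varepsilon_i|\le\rho_i$, and has absolute value at most $3$ otherwise. So $\tilde t_i$ has absolute bias at most $3v_i$ and variance at most $9v_i$. Hence

$$(2.8)\qquad E\Big(\sum_{G_0}\alpha_i(\tilde t_i-t_i)\Big)^2\le18\delta^2 .$$

For the other indices let $\varphi_i=Ee^{\mathrm i\varepsilon/\rho_i}$. Then $\operatorname{Re}\varphi_i\ge1-2v_i\ge1/2$ and $E|e^{\mathrm i\varepsilon/\rho_i}-1|^2\le4v_i$. The variables $Z_i=e^{\mathrm iy_i/\rho_i}/\varphi_i$ and $\xi_i=Z_i-EZ_i$ therefore satisfy

$$|Z_i|\le2,\qquad EZ_i=e^{\mathrm it_i},\qquad E|\xi_i|^2\le16v_i .$$

Run (2.3) separately in each $G_l$, in increasing order of the indices, with $N=4^l$ and $u_i=Mx_i/\rho_i$. Lemma 2.2 applies with $\vartheta=\theta/M$, $\lambda=1$ and $\psi=0$. Set

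$$\tilde t_i=\hat t_i+\operatorname{Im}(Z_ie^{-\mathrm i\hat t_i}).$$

With $d_i=\hat t_i-t_i$ we have

$$\tilde t_i-t_i=(d_i-\sin d_i)+\operatorname{Im}(\xi_ie^{-\mathrm i\hat t_i}).$$

Since $\hat t_i$ depends only on earlier observations, the last terms are martingale differences. Their sum with weights $\alpha_i$ has second moment at most $16\delta^2$. For the first terms, use $|d-\sin d|\le|d|^3$, Minkowski's inequality and Lemma 2.2:

$$\Big\|\sum_{l\ge1}\sum_{i\in G_l}\alpha_i(d_i-\sin d_i)\Big\|_{L^2}\le C\delta\sum_{l\ge1}2^{-l}4^{2l/5}\le C\delta .$$

Together with (2.8), this proves the proposition. □

*Proof of Theorem 2.1(a).* Choose $\rho_0>0$ with $V(\rho_0)\le\rho_0^2/4$, and let $\rho_i=\max(\rho_0,M\|x_i\|)$. Then $V(\rho_i)\le\rho_0^2+(1+M^2)V(\|x_i\|)$. Apply Proposition 2.1 to the minimizing coefficients in Lemma 2.1 for $w=1+V$. This gives

$$(2.9)\qquad\sup_{B(M)}E(\hat L-T(\theta))^2\le K\,\omega_n(1+V)^2,$$

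where $K$ depends only on $F$ and $M$. Under $D(1+V)$ the right side tends to zero. So there are sample sizes $N_1<N_2<\cdots$ and statistics $S_k(y_1,\dots,y_{N_k})$ with

$$(2.10)\qquad\sup_{B(k)}E|S_k-T(\theta)|\le2^{-k}\quad\text{for all large }k .$$

Truncating $S_k$ to $[-k\|\nu\|,k\|\nu\|]$ preserves (2.10). Put $\hat T_n=S_k$ for $N_k\le n<N_{k+1}$. The bounds in (2.10) are summable, so $\hat T_n\to T(\theta)$ almost surely. On $B(k)$ we also have $E|S_k-T(\theta)|^q\le(2k\|\nu\|)^{q-1}2^{-k}$, which tends to zero. □

All the negative results come from one family of designs. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put

$$U(R)=E[\varepsilon^21\{|\varepsilon|\le R\}],\qquad Q(R)=\tfrac14E[(\varepsilon-\varepsilon')^21\{|\varepsilon|\le R,\,|\varepsilon'|\le R\}].$$

Let $\gamma_k=2^{-k}/10$ for $k\ge1$. Suppose that positive numbers $R_k,s_k$ and integers $n_k$ satisfy

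$$(2.11)\qquad Q_k:=Q(R_k)>0,\qquad\sum_ks_k^2/Q_k\le1,\qquad\Delta_k:=s_k\sqrt{n_k}\ge R_k/\gamma_k^2 .$$

Label the coordinates of $\theta\in\ell^2$ as $\theta_0$, $\zeta_k$ and $\eta_{kj}$, where $k\ge1$ and $1\le j\le n_k$. Let $\bar\eta_k$ be the average of $\eta_{k1},\dots,\eta_{kn_k}$. The observations come in consecutive blocks of sizes $n_k$, with design points defined by

$$(2.12)\qquad\langle x_{kj},\theta\rangle=\frac{s_k}{\sqrt{n_k}}(\theta_0+\zeta_k)+L_k(\eta_{kj}-\bar\eta_k),\qquad L_k=\frac{\sqrt{n_kU(R_k)}}{\gamma_k}.$$

Since $\zeta_k\to0$, every $\theta$ with $\theta_0\ne0$ satisfies

$$(2.13)\qquad\sum_j\langle x_{kj},\theta\rangle^2\ge s_k^2(\theta_0+\zeta_k)^2\ge s_k^2\theta_0^2/4\quad\text{for all large }k .$$

**Lemma 2.3.** *Under (2.11) and (2.12), $T(\theta)=\theta_0$ is not c.e.b.l. for $B(1)$.*

*Proof.* We use the standard method of two mixtures, with nuisance parameters drawn from the error law itself. Let $\varepsilon'_{kj}$ be independent copies of the errors, and let $\varepsilon''_{kj}=\varepsilon'_{kj}1\{|\varepsilon'_{kj}|\le R_k\}$. Take $\theta_0=\tau\in\{0,1/2\}$ and $\eta_{kj}=\varepsilon''_{kj}/L_k$. Independently, take $\zeta_k$ uniform on $[0,\gamma_k]$. Then $E(\|\zeta\|^2+\|\eta\|^2)\le2\sum\gamma_k^2=1/150$, so $P(\|\theta\|>1)<0.01$.

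If $\hat T_n$ were consistent on $B(1)$, dominated convergence would make both error probabilities of the test $1\{\hat T_n>1/4\}$ eventually smaller than $0.01$. It is therefore enough to show that, for any finite number of blocks, the two mixture laws of the data are within total variation distance $1/2$.

Let $\mathcal G$ be the $\sigma$-field that reveals the unordered pair $\{\varepsilon_{kj},\varepsilon'_{kj}\}$ when both members lie in $[-R_k,R_k]$, and the ordered pair otherwise. Put $g_{kj}=|\varepsilon_{kj}-\varepsilon'_{kj}|/2$ in the first case and $g_{kj}=0$ in the second. We have

$$y_{kj}=(\varepsilon_{kj}+\varepsilon''_{kj})+\frac1{n_k}\Big(\Delta_k(\tau+\zeta_k)-\sum_{j'}\varepsilon''_{kj'}\Big).$$

The first term is $\mathcal G$-measurable. Given $\mathcal G$, exchangeability shows that $-\sum_j\varepsilon''_{kj}$ is a constant plus $Y_k=\sum_j\pm g_{kj}$, with independent fair signs. Thus, given $\mathcal G$, the data are a function, not depending on $\tau$, of the independent variables

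$$W_k=\Delta_k\tau+\Delta_k\zeta_k+Y_k .$$

Let $b_k^2=\sum_jg_{kj}^2$. Since $g_{kj}\le R_k$ and $Eg_{kj}^2=Q_k$, Chebyshev's inequality and (2.11) give

$$P(b_k^2<n_kQ_k/2)\le\frac{4R_k^2}{n_kQ_k}\le4\gamma_k^4 .$$

Condition on $\mathcal G$, outside the union of these events.

For a sum of independent centered variables with total variance $b^2$, the $L^1$ distance between its distribution function and that of $N(0,b^2)$ is at most $b^{-2}$ times the sum of the third absolute moments (Goldstein 2010). For $Y_k$ this bound is at most $R_k$. Adding an independent uniform variable on $[0,\ell]$ to a variable with distribution function $G$ produces the density $(G(t)-G(t-\ell))/\ell$. Hence replacing $Y_k$ by a $N(0,b_k^2)$ variable changes the law of $W_k$ by at most $R_k/(\Delta_k\gamma_k)\le\gamma_k$ in total variation.

After these replacements, the distance between the laws for $\tau=0$ and $\tau=1/2$ is at most that between the normal laws obtained by omitting the $\zeta_k$. The latter is at most

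$$\frac1{2\sqrt{2\pi}}\Big(\sum_k\frac{\Delta_k^2}{b_k^2}\Big)^{1/2}\le\frac1{2\sqrt\pi}.$$

Averaging over $\mathcal G$ bounds the distance between the mixtures by $1/(2\sqrt\pi)+2\sum\gamma_k+4\sum\gamma_k^4<1/2$. □

*Proof of Theorem 2.1(b).* By Fubini's theorem, $V(r)=2r^2\int_r^\infty U(t)t^{-3}\,dt$. If $U=O(w)$, then (2.2) would give $V=O(w)$. Hence $\limsup U(R)/w(R)=\infty$, and in particular $U(R)\to\infty$.

Let $\mu_R=E[\varepsilon1\{|\varepsilon|\le R\}]$. For every $t>0$ we have $|\mu_R|\le t+\{P(|\varepsilon|>t)U(R)\}^{1/2}$, so $\mu_R^2=o(U(R))$. Consequently

$$Q(R)=\tfrac12\{P(|\varepsilon|\le R)U(R)-\mu_R^2\}\sim U(R)/2 .$$

Choose $R_k\ge1$ with $Q_k\ge U(R_k)/3$ and $U(R_k)\ge\gamma_k^{-10}w(R_k)$. Put

$$s_k=\gamma_k\sqrt{Q_k},\qquad n_k=\lceil R_k^2/(\gamma_k^6Q_k)\rceil .$$

Then (2.11) holds, so $\theta_0$ is not c.e.b.l. for $B(1)$. As $Q_k\le R_k^2$, we have $L_k^2\le6\gamma_k^{-8}R_k^2$ and $\|x_{kj}\|^2\le2s_k^2+L_k^2\le9\gamma_k^{-8}R_k^2$. By (2.2),

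$$w(\|x_{kj}\|)\le9A\gamma_k^{-8}w(R_k)\le9A\gamma_k^2U(R_k)\le27As_k^2 .$$

By (2.13), every sufficiently late block contributes at least $\theta_0^2/(108A)$ to the series (2.1). Thus $D(w)$ holds.

Finally, inserting observations with $x_i=0$ changes neither $D(w)$ nor the distances in Lemma 2.3. By inserting enough of them we can keep the norms below any given unbounded sequence. □

*Proof of Theorem 2.2.* The implications (v) ⇒ (i) ⇒ (ii) are immediate, and (iii) ⇔ (iv) is Lemma 2.1.

"(ii) ⇒ (iii)". Suppose $T(\theta)\ne0$ and $\sum\langle x_i,\theta\rangle^2<\infty$. Shrink $\theta$ until $\theta\in\Theta$ and $I\sum\langle x_i,\theta\rangle^2\le1$. By part (a) of the Lemma in the Appendix, the laws of $(y_1,\dots,y_n)$ under $0$ and $\theta$ stay within total variation distance $1/2$. This contradicts (ii).

"(iii) ⇒ (v)". Since $V(\|x_i\|)$ is bounded, $D(1)$ implies $D(1+V)$, and Theorem 2.1(a) applies.

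The upper bound on the risk follows from (2.9). For the lower bound, let $\theta$ attain $\omega_n(1)$ and put $c=\min(M,I^{-1/2})$. The laws under $0$ and $c\theta$ are again within distance $1/2$. Every estimator therefore has mean squared error at least $c^2\omega_n(1)^2/16$ at one of these two points. □

*Proof of Theorem 2.3.* Sufficiency is Li's theorem, and is contained in Theorem 2.2.

If $E\varepsilon^2=\infty$, apply Theorem 2.1(b) with $w=1$. For the resulting design (i) fails, while (1.2) and part (b) of the Lemma in the Appendix give (ii).

Suppose now that $I=\infty$, and let $H$ and $J$ be as in the Appendix. Since $F$ is not a point mass, $Q:=Q(R)>0$ for some $R$. By part (c) of that Lemma, for each $m\ge1$ there is $q_m>0$ such that $q_m^2\le2^{-m}Q$ and $J(u)\ge2^mu^2$ for $0<u\le q_m$. Form the sequence $(s_k)$ by listing $q_m$ exactly $\lfloor2^{-m}Q/q_m^2\rfloor$ times, for $m=1,2,\dots$. Then $\sum s_k^2\le Q$. For $0<c\le1$, the $m$th run contributes at least $c^2Q/2$ to $\sum_kJ(cs_k)$, so this series diverges.

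Take $R_k=R$, and take $n_k$ large enough for (2.11). By Lemma 2.3, (i) fails for $T(\theta)=\theta_0$ and $\Theta=B(1)$. If $\theta_0\ne0$, then (2.13) gives $\sum_{k,j}H^2(\langle x_{kj},\theta\rangle)=\infty$. Part (b) of the Lemma in the Appendix now gives (ii). □

## 3. Discussion.

When the variance is finite, $D(1+V)$ is Li's condition. Otherwise it discounts the observations taken at large design points.

*Example 1.* For Cauchy errors, $V(r)$ is of order $r$. Thus $T$ is c.e.b.l. if $\sum\langle x_i,\theta\rangle^2/(1+\|x_i\|)=\infty$ whenever $T(\theta)\ne0$. For Student's law with two degrees of freedom, the denominator becomes $\log(e+\|x_i\|)$. Neither can be replaced by a regular weight of smaller order. Both laws have finite Fisher information, so (1.2) is necessary for every design. It is sufficient for bounded designs, but not for all designs.

The optimality in Theorem 2.1 refers to criteria valid for all designs. For a particular unbounded design, $D(1+V)$ need not be necessary.

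*Example 2.* Let $E\varepsilon^2=\infty$, and let $y_{2k-1}$ and $y_{2k}$ have regression functions $\theta_0\pm L_k\theta_k$, where $V(L_k)\ge k^2$. For $T(\theta)=\theta_0$, condition $D(1+V)$ fails at $\theta=(1,0,0,\dots)$. Yet the sums $y_{2k-1}+y_{2k}$ form an i.i.d. location sample, from which $\theta_0$ can be estimated. We do not have an exact criterion for each individual unbounded design under infinite variance.

Li's linear estimators use only the fact that the errors have mean zero, whereas those of Section 2 use $F$. We now remove this dependence in two situations. In the second, nothing is assumed about the error law, not even a centering.

**Theorem 3.1.** *(a) Let $w$ be regular and suppose $D(w)$ holds. There is one sequence of estimators, depending only on the design, $T$ and $w$, that is strongly consistent for every $F$ that is symmetric about zero and satisfies $\sup_iV(\|x_i\|)/w(\|x_i\|)<\infty$.*

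*(b) Let the design be bounded. There is one sequence of estimators that is consistent on $\Theta$ for every error law if and only if*

$$(3.1)\qquad\sum_i(\langle x_i,\theta\rangle-c)^2=\infty\quad\text{for all }c\in\mathbb R\text{ and all }\theta\text{ with }T(\theta)\ne0 .$$

*The sequence can then be taken strongly consistent.*

*Proof.* If (3.1) fails, scale $(\theta,c)$ so that $\theta\in\Theta$ and the sum is at most $1$. The model with parameter $\theta$ and $N(0,1)$ errors is then within total variation distance $1/2$ of the model with parameter $0$ and $N(c,1)$ errors, for every $n$. This proves necessity in (b).

For the remaining assertions we construct statistics $S_k$ that do not depend on $F$ and satisfy (2.10). Let $\theta\in B(k)$.

- In case (a), let $r_i$ be the least of $1,2,4,\dots$ that is at least $\|x_i\|$, and put $\bar v_i=kw(r_i)/r_i^2$.
- In case (b), put $r_i=1+\sup_j\|x_j\|$ and $\bar v_i=1$.

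In both cases let $\rho_i=kr_i$, and define $v_i$ and $\varphi_i$ as before. We have $v_i\le V(k)/k^2$. In case (a) we also have $v_i\le V(r_i)/r_i^2\le\{1+4V(\|x_i\|)\}/r_i^2$. So, for each admissible $F$ and all large $k$,

$$v_i\le\min(\bar v_i,1/64)\quad\text{for all }i .$$

Then $|\varphi_i-1|\le2\sqrt{v_i}\le1/4$, and we can write $\varphi_i=\lambda_ie^{\mathrm i\psi}$ with $3/4\le\lambda_i\le1$ and $|\psi|\le1/2$. The angle $\psi$ does not depend on $i$: it is zero in case (a), and in case (b) all the $\rho_i$ are equal. Put

$$Z_i=e^{\mathrm iy_i/\rho_i},\qquad t_i=\langle x_i,\theta\rangle/\rho_i+\psi .$$

Thus $EZ_i=\lambda_ie^{\mathrm it_i}$, and $\xi_i=Z_i-EZ_i$ satisfies $E|\xi_i|^2\le4v_i$.

Given finitely many coefficients $a_i$, let $\alpha_i=a_i\rho_i$ and $\delta^2=\sum\alpha_i^2\bar v_i$, and form the groups (2.7). In case (b), $G_0$ is empty. In case (a), we treat $G_0$ as before; symmetry gives $c_i=0$, and (2.8) holds.

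For $l\ge1$ put $N=4^l$ and divide $G_l$ into cells. One exceptional cell consists of the indices with $\bar v_i\le N^{-2}$. The other indices are classified by the value of $r_i$. In case (b) the exceptional cell is empty and there is only one other cell. In case (a), (2.2) gives $\bar v_i\le kAw(1)r_i^{-p}$, so there are at most $K_kl$ cells. Here and below, $K_k$ depends only on $k$ and $w$.

In each cell run (2.3) with this $N$ and with $u_i=x_i/r_i$, and write $d_i=\hat t_i-t_i$. We shall define $\hat\lambda_i\in[1/2,1]$, depending only on earlier observations, such that in each cell

$$(3.2)\qquad E\sum_i\big(|d_i|^3+|\hat\lambda_i-\lambda_i|^{3/2}\big)\le CN^{2/5}.$$

In the exceptional cell take $\hat\lambda_i=1$. There $0\le1-\lambda_i\le2\bar v_i\le2N^{-2}$ and $\sum\bar v_i\le N$. Hence $\sum(1-\lambda_i)^2\le4$ and $\sum(1-\lambda_i)^{3/2}\le3$. Lemma 2.2 with $\lambda=1$ gives (3.2).

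In any other cell, $\lambda_i=\lambda$ and $v_i=v$ are constant, and Lemma 2.2 applies with this $\lambda$. Number the cell $1,\dots,q$, so that $qv\le N$. Put $\hat\lambda_1=1$, and let $\hat\lambda_{j+1}$ be the point of $[1/2,1]$ nearest to $j^{-1}\sum_{i\le j}\operatorname{Re}(Z_ie^{-\mathrm i\hat t_i})$. Since $\operatorname{Re}(Z_ie^{-\mathrm i\hat t_i})=\lambda\cos d_i+\operatorname{Re}(\xi_ie^{-\mathrm i\hat t_i})$,

$$|\hat\lambda_{j+1}-\lambda|\le\frac1j\sum_{i\le j}d_i^2+\frac{|M_j|}j,$$

where $M_j$ is a martingale with $EM_j^2\le4jv$. Hardy's inequality in $\ell^{3/2}$ gives

$$\sum_j\Big(\frac1j\sum_{i\le j}d_i^2\Big)^{3/2}\le3^{3/2}\sum_i|d_i|^3 .$$

Also $\sum_{j\le q}E|M_j/j|^{3/2}\le\sum_{j\le q}(4v/j)^{3/4}\le CN^{1/4}$. This proves (3.2).

Now set $\tilde t_i=\hat t_i+\operatorname{Im}(Z_ie^{-\mathrm i\hat t_i})/\hat\lambda_i$ for $i\notin G_0$, and $S_k=\sum\alpha_i\tilde t_i$. Then

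$$\tilde t_i-t_i=(d_i-\sin d_i)+(1-\lambda_i/\hat\lambda_i)\sin d_i+\operatorname{Im}(\xi_ie^{-\mathrm i\hat t_i})/\hat\lambda_i .$$

By Young's inequality, the first two terms together are at most $C(|d_i|^3+|\hat\lambda_i-\lambda_i|^{3/2})$ in absolute value. The last terms are martingale differences with variances at most $16\bar v_i$. Therefore

$$E\Big|S_k-\sum\alpha_it_i\Big|\le C\delta+K_k\delta\sum_{l\ge1}l\,2^{-l/5}\le K_k'\delta,$$

where $K_k'$ again depends only on $k$ and $w$. It follows that

$$(3.3)\qquad E|S_k-T(\theta)|\le K_k'\delta+k\Big\|\nu-\sum a_ix_i\Big\|+|\psi|\,\Big|\sum a_i\rho_i\Big| .$$

In case (a), $\psi=0$ and $\delta^2=k^3\sum a_i^2w(r_i)$. By regularity, $w(r_i)\le\{w(1)+4A\}w(\|x_i\|)$. So Lemma 2.1 provides coefficients that make (3.3) at most $2^{-k}$.

In case (b), apply Lemma 2.1 in $\mathcal H\oplus\mathbb R$ to the design $(x_i,1)$ and the vector $(\nu,0)$, for which $D(1)$ is (3.1). It provides coefficients that make $\|\nu-\sum a_ix_i\|$, $|\sum a_i|$ and $\sum a_i^2$ arbitrarily small. Since $\rho_i$ is constant and $|\psi|\le1/2$, (3.3) can again be made at most $2^{-k}$.

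In neither case do the coefficients depend on $F$. The argument following (2.10) completes the proof. □

## 4. Nonparametric regression.

Let $y_i=f(t_i)+\varepsilon_i$, where $t_1,t_2,\dots$ are arbitrary points of $[0,1]$ and $f$ belongs to the Sobolev space $W_2^m[0,1]$. The evaluation functionals on this space have uniformly bounded norms, so the design is always bounded. The same is true in any separable reproducing kernel Hilbert space with a bounded kernel. For all these models, Theorem 2.2 removes the moment condition altogether.

Following Li (see his Lemma 4.2), call $t^*$ a *limiting point of degree $k$* if $\sum_{i:\,t_i\in O}(t_i-t^*)^{2k}=\infty$ for every neighborhood $O$ of $t^*$, where $0^0=1$. His Theorem 4.1 extends as follows.

**Theorem 4.1.** *Let $0\le k\le m-1$.*

*(a) If $t^*$ is a limiting point of degree $k$, then $f^{(k)}(t^*)$ has a strongly consistent sequence of estimators, whatever the error law. For $k\ge1$, one sequence serves for all error laws. For $k=0$, one sequence serves for all laws symmetric about zero.*

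*(b) If $I<\infty$, then $f^{(k)}(t^*)$ is not c.e.b.l. at any other point.*

*Proof.* We recall Li's argument that (1.2) holds exactly at the limiting points of degree $k$. If $f^{(k)}(t^*)\neq0$, Taylor's formula gives $|f(t)|\ge b|t-t^*|^k$ near $t^*$ for some $b>0$. So $\sum f(t_i)^2=\infty$ when $t^*$ is such a point. At any other point, (1.2) fails for $(t-t^*)^k$ multiplied by a suitable smooth cutoff.

Theorems 2.1(a) and 2.2, and Theorem 3.1(a) with $w=1$, now give all the assertions except the one for $k\ge1$. In that case $f-c$ has the same $k$th derivative as $f$. Hence (3.1) holds, and Theorem 3.1(b) applies. □

## Appendix. Translates of the error distribution.

Let $F_t$ be the law of $\varepsilon+t$, and put

$$H^2(t)=\int\big(\sqrt{dF_t}-\sqrt{dF}\big)^2,\qquad J(s)=\inf\Big\{\sum_jH^2(h_j):\ \sum_jh_j^2\ge s^2\Big\},$$

where the infimum is over finite sequences. Given real numbers $h_i$, let $\pi_n$ be the total variation distance between the laws of $(\varepsilon_i)_{i\le n}$ and $(\varepsilon_i+h_i)_{i\le n}$. The following facts are essentially due to Kakutani (1948) and Shepp (1965). We prove them in the form used above.

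**Lemma.** *(a) If $I<\infty$, then $\pi_n^2\le\frac14I\sum_{i\le n}h_i^2$.*

*(b) For every $F$, $\sum h_i^2=\infty$ implies $\sum H^2(h_i)=\infty$. The latter implies $\pi_n\to1$, so that there are tests whose two error probabilities tend to zero.*

*(c) If $I=\infty$, then $J(s)/s^2\to\infty$ as $s\downarrow0$.*

*Proof.* (a) The square root of the density has a derivative with squared $L^2$ norm $I/4$, so $H^2(t)\le It^2/4$. Squared Hellinger distance is subadditive over products and dominates squared total variation distance.

(b) The function $H$ is even and subadditive. It is lower semicontinuous, because Hellinger distance is lower semicontinuous under weak convergence. It is positive for $t\ne0$ and tends to $\sqrt2$ as $|t|\to\infty$. Hence

$$c_\tau:=\inf_{|t|\ge\tau}H(t)>0\qquad\text{for every }\tau>0 .$$

For $0<|t|<1$, subadditivity gives $H(t)\ge c_1/\lceil1/|t|\rceil\ge c_1|t|/2$. This proves the first assertion. The second follows from $1-\pi_n\le\prod_{i\le n}(1-H^2(h_i)/2)$.

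(c) Suppose $H(t_n)\le Kt_n$ for some finite $K$ and some sequence $t_n\downarrow0$. Subadditivity and lower semicontinuity then give $H(t)\le K|t|$ for all $t$. So $F$ is the total variation limit of its convolutions with uniform laws, and has a density $f$. The bound $\|\sqrt f(\cdot-t)-\sqrt f\|_2\le K|t|$ shows that $\sqrt f$ has a weak derivative in $L^2$, whence $I<\infty$.

Thus $I=\infty$ forces $H(t)/|t|\to\infty$ as $t\to0$. Given $K$, choose $\tau$ with $H^2(t)\ge Kt^2$ for $|t|\le\tau$. Then $J(s)\ge\min(Ks^2,c_\tau^2)$, and (c) follows. □

## References

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* **70** 428–434.

Chambers, R. L. and Heathcote, C. R. (1981). On the estimation of slope and the identification of outliers in linear regression. *Biometrika* **68** 21–33.

Chen, H. and d'Orsi, T. (2022). On the well-spread property and its relation to linear regression. arXiv:2206.08092.

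Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.

Drygas, H. (1976). Weak and strong consistency of the least squares estimators in regression models. *Z. Wahrsch. Verw. Gebiete* **34** 119–127.

Foucart, S. and Paouris, G. (2023). Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* **38** 1672–1689.

Hassibi, B., Sayed, A. H. and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* **44** 267–280.

Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49** 214–224.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

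Lev, N., Peled, R. and Peres, Y. (2015). Separating signal from noise. *Proc. London Math. Soc.* **110** 883–932.

Li, K.-C. (1982, 1984). Regression models with infinitely many parameters: consistency of bounded linear functionals. Mimeograph Series #82-10, Department of Statistics, Purdue University; *Ann. Statist.* **12** 601–611.

Mollenhauer, M., Mücke, N., Meunier, D. and Gretton, A. (2025). Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214.

Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* **40** 1623–1646.

Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.* **36** 1107–1112.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

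van der Laan, M. J. and Lendle, S. D. (2014). Online targeted learning. Working paper, Division of Biostatistics, University of California, Berkeley.

Wu, C. F. (1980). Characterizing the consistent directions of least squares estimates. *Ann. Statist.* **8** 789–801.

Zhao, L. C., Rao, C. R. and Chen, X. R. (1993). A note on the consistency of M-estimates in linear models. In *Stochastic Processes: A Festschrift in Honour of Gopinath Kallianpur.* Springer, New York.
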